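# Near-Linear Horizons for Long-Term Fairness with a Fixed Group-Blind Model That Can Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds one fixed decision model needs to remove the effect of a protected attribute while remaining nearly optimal. The setting is a known Markov feedback process with $n$ feature values, diameter $D$ and losses in $[0,1]$, where the protected attribute enters the environment only through the initial features. Suppose the model can defer, leaving a person's features unchanged for a round. We construct a model that never reads the protected attribute and loses at most $\epsilon$ per round against the best unconstrained strategy. Its long-term path-specific effect is at most $\tau$ in every round after $\tilde O(D/\epsilon^3)$, for all initial distributions. In particular, every such process has an $\epsilon$-optimal stationary policy whose mixing time is nearly linear in the diameter. For $D\ge\epsilon^{-2}$ and $\tau<1/2$, this horizon is optimal in the worst case up to logarithms, even among fixed models that read the attribute. If deferral probabilities are capped at $1/2$, order $D^2/\epsilon$ rounds can be necessary. For the time-averaged effect, a deterministic model suffices after $O(D\log n/(\epsilon\tau))$ rounds, with no deferral assumption.

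## Introduction

Decisions about credit, employment and admission are made repeatedly, and each one alters the record on which the next is based. A rule that looks fair in one round can therefore preserve or widen a gap between groups (Liu et al. 2018; D'Amour et al. 2020). Hu and Zhang (2022) gave this concern a causal form. They deploy one model in every round and measure the effect that the protected attribute still has, through the initial features, at a distant round $t^*$. They seek a model of small loss subject to bounds on this effect and on the direct effect in each round. Their analysis concerns the convergence of retraining to a stable point (Perdomo et al. 2020). It does not determine when a fair and accurate model exists, or how large $t^*$ must be.

There are two obstacles. First, a loss-minimizing model may sort people into regions of the feature space that hardly communicate. Second, two groups may visit the same regions in the same proportions but at different times. A strategy with a clock could steer everyone to a common state and release them together. A fixed model has no clock, and it cannot tell whether a person has already been steered.

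In this paper, we overcome both obstacles for known, finite dynamics that are shared by the groups. Let $D$ be the diameter, let $\epsilon$ be the permitted excess loss per round, and let $\tau$ be the permitted unfairness. The notation $\tilde O$ hides powers of $\log(nD/(\epsilon\tau))$.

- If deferral is available, one fixed group-blind model is fair in every round after $\tilde O(D/\epsilon^3)$ (Theorem 1). Thus fairness from round $t^*$ onward costs $\tilde O((D/t^*)^{1/3})$ per round.
- With or without deferral, a deterministic group-blind model is fair on time average after $O(D\log n/(\epsilon\tau))$ rounds (Theorem 2).
- In the worst case, fixed models need order $\min\{D/\epsilon^3,D^2/\epsilon\}$ rounds for the first guarantee and order $D/\epsilon$ for the second. With deferral probabilities at most $1/2$, they need order $D^2/\epsilon$ for the first (Theorem 3).

The construction has one step for each obstacle. We first retrain with a small penalty for leaving the region that the current model favors. After $O(\log n)$ updates, all starting points have similar time-averaged futures. We then choose a sparse random set of feature values at which the model defers for a long random time. These waits remove the differences in timing.

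**Related Work.** Wen, Bastani, and Topcu (2021) compute group-aware policies under cumulative parity constraints by linear programming. Rateike, Valera, and Forré (2023) seek time-independent policies that converge to a fair stationary state from every initial distribution, without bounding the convergence time. Jabbari and Wang (2026) bound the long-term price of fairness in a one-dimensional score model.

The closest mathematical result we know is by Olesker-Taylor and Zanetti (2021), on the fastest mixing problem of Boyd, Diaconis, and Xiao (2004). For an undirected graph of diameter $D$, they construct a reversible chain with relaxation time $O(D^2/\epsilon)$ whose stationary law is within $\epsilon$ of a given target. They preserve the whole target law and may choose any move along an edge. We preserve only the loss, but we allow arbitrary stochastic dynamics and obtain nearly linear dependence on $D$. Memory can accelerate mixing (Chen, Lovász, and Pak 1999), but our models have none. For reversible chains, ordinary laziness converts averaged mixing into mixing at constant cost (Aldous 1982; Peres and Sousi 2015). This fails on a directed cycle. Lemma 4 gives a replacement for arbitrary finite chains.

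Several ingredients have precedents. Our first step is a concave-convex procedure (Yuille and Rangarajan 2003). It uses the planning rewards of maximum-entropy exploration (Hazan et al. 2019) with the opposite sign. Our sampling probabilities are proportional to the root probabilities of the random forests of Avena and Gaudillière (2018). The passage from a resolvent bound to decay of matrix powers is standard (Trefethen and Embree 2005).

## Preliminaries

Logarithms are natural, and $\|\cdot\|_{\rm TV}$ is total variation distance. Distributions are row vectors and functions are column vectors.

### Sequential Decision Process

We use the time-lagged causal graph in Figure 1 of Hu and Zhang (2022). The protected attribute is $S\in\{s^+,s^-\}$. The features $X^t$ take values in a set $\mathcal X$ of size $n\ge2$, and $X^1$ has law $\mu^\pm$ in group $s^\pm$. Decisions $\hat Y^t$ lie in a finite set containing the positive decision $1$. Decision $y$ at features $x$ has expected loss $\mathcal L(x,y)\in[0,1]$, and the next features have law $P(\cdot\mid x,y)$. Neither $P$ nor $\mathcal L$ depends on $S$.

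A *strategy* may use $S$, time, history and randomization. A *fixed model* uses the same law $p(y\mid x,s)$ in every round. It is *group-blind* if this law does not depend on $s$.

The process has *diameter at most $D$* if, for all $x,z$, some strategy reaches $z$ from $x$ in expected time at most $D$ (Jaksch, Ortner, and Auer 2010). A decision $\bot$ is a *deferral* if $P(x\mid x,\bot)=1$ for all $x$. Its loss may be as large as $1$. Rejection is a deferral in the lending models of Liu et al. (2018) and Jabbari and Wang (2026).

### Discounted Planning

For $T>1$, put $\gamma=1-1/T$. For a cost $c(x,y)\in[0,C]$, let $V(x)$ be the minimum over strategies of
$$\frac1T\,\mathbb E_x\sum_{t\ge1}\gamma^{t-1}c(X^t,\hat Y^t).$$
One deterministic fixed model attains the minimum from all $x$, and $V$ satisfies the Bellman equation (Puterman 1994). Traveling to $z$ and then acting optimally shows that
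$$V(x)\le V(z)+CD/T\qquad\text{for all }x,z. \tag{1}$$
We write $V^*$ for the value when $c=\mathcal L$, and set $v_0=\min_zV^*(z)$. For a transition matrix $K$, define the probability vectors
$$G_x=\frac1T\sum_{t\ge0}\gamma^tK^t(x,\cdot).$$

## Formulating Long-term Fairness

### Causality-based Long-term Fairness

The path-specific intervention of Hu and Zhang changes the law of $X^1$, while the model receives the input $s^-$ in both worlds. Their Equation (1) gives the following expression.

**Definition 1 (Long-term Effect).** Let $K_p$ be the transition matrix induced by $p(\cdot\mid\cdot,s^-)$. The long-term effect in round $t$ is
$$\Delta_t=(\mu^+-\mu^-)K_p^{\,t-1}\,p(1\mid\cdot,s^-).$$

For a group-blind model, $\Delta_t$ is also the actual difference between the groups' acceptance rates.

### Loss Function and Short-term Fairness

**Definition 2 (Short-term Effect).** The short-term effect in round $t$ is $\mathbb E[p(1\mid X^t,s^+)-p(1\mid X^t,s^-)]$, with $X^t$ distributed as in group $s^-$. It is zero for every group-blind model.

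**Definition 3 (Regret).** The regret $\mathrm{Reg}_N$ is the model's expected loss in rounds $1,\dots,N$, minus the smallest expected loss of any strategy on the same population. Each loss is evaluated on the trajectories that the model or strategy itself generates.

**Problem Formulation 1.** Given $\epsilon,\tau\in(0,1)$, find a fixed model with zero short-term effects, and a horizon $t^*$ as small as possible, such that
$$|\Delta_t|\le\tau\ \ \text{for all }t\ge t^*,\qquad \mathrm{Reg}_N\le\epsilon N\ \ \text{for all }N\ge t^*.$$

A solution meets the constraints of Hu and Zhang's problem, and its loss is within $\epsilon t^*$ of the unconstrained optimum. We require fairness to persist after $t^*$, since an oscillating disparity can vanish in one round and return later. Our lower bounds use this requirement.

## Learning Fair Decision Models

### Making Time Averages Agree

Set
$$T=\frac{96D\log(32n)}{\epsilon},\qquad \kappa=\frac{\epsilon}{2\log(32n)}.$$
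Given a reference distribution $q$ on $\mathcal X$, consider the cost
$$\mathcal L_q(x,y)=\mathcal L(x,y)+\kappa\log\frac1{q(x)}. \tag{2}$$
Let $d$ be an optimal deterministic model for this cost, with transition matrix $K$ and loss $\mathcal L_d(x)=\mathcal L(x,d(x))$. If some $G_x$ is far from $q$, replacing $q$ by a smoothed copy of $G_x$ lowers the value at $x$. By (1), the values at all states are close, so the replacement also lowers the minimum value. This can happen only a few times.

### Placing the Deferrals

The second step applies to any transition matrix $K$. A *block* from $x$ is a trajectory $\xi_0=x,\xi_1,\dots,\xi_M$ of $K$, where $M$ is independent of the trajectory and $\Pr(M\ge t)=\gamma^t$. Let $\mathcal V$ be the set of states it visits, and put
$$r(z)=\sum_{t\ge0}\gamma^tK^t(z,z)\in[1,T],\qquad J=\lceil7\log(4n)\rceil .$$
We need a set $A$ that blocks often meet, but in few distinct states:
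$$\Pr_x(\mathcal V\cap A\ne\emptyset)\ge\frac18,\qquad \sum_{z\in A}\Pr_x(z\in\mathcal V)\le J\qquad\text{for all }x. \tag{3}$$
Given $A$ and an overhead $\delta\in(0,1]$, define
$$h(z)=\frac{\delta T}{J\,r(z)}\mathbf 1\{z\in A\},\qquad \alpha(z)=\frac{h(z)}{1+h(z)}. \tag{4}$$
The *delayed chain* $\tilde K$ stays at $z$ with probability $\alpha(z)$ and otherwise moves according to $K$. Each visit to $z$ thus acquires a geometric wait of mean $h(z)$. Dividing by $r(z)$ compensates for repeated visits.

### The Algorithm

**Algorithm 1.** The input is $P,\mathcal L,D,\epsilon$.

1. Let $q$ be uniform.
2. Compute an optimal deterministic model $d$ for (2), its matrix $K$, and the vectors $G_x$.
3. If $\|G_x-q\|_{\rm TV}>1/4$ for some $x$, set $q\leftarrow\frac{31}{32}G_x+\frac1{32n}\mathbf 1$ and return to step 2.
4. Draw $J$ independent sets, each containing every $z$ independently with probability $r(z)/(2T)$. Let $A$ be their union. Repeat until (3) holds.
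5. Compute $\alpha$ from (4) with $\delta=\epsilon/4$. Return the model that defers at $x$ with probability $\alpha(x)$ and otherwise chooses $d(x)$.

The quantities in (3) are computed by solving linear systems of size at most $n$. The algorithm uses neither $\tau$ nor any information about the groups.

### Convergence Analysis

Complete proofs are in the appendix. Constants are not optimized. We begin with the two construction steps.

**Lemma 1.** Step 3 makes at most $17\log n$ updates. At termination, every $x$ satisfies
$$\|G_x-q\|_{\rm TV}\le1/4,\qquad G_x\mathcal L_d\le v_0+\epsilon/2.$$

**Lemma 2.** For any $K$ and $T>1$, each draw in step 4 satisfies (3) with probability at least $1/2$. Whenever (3) holds,
$$\sum_{t\ge0}\gamma^tK^th\le\delta T\quad\text{at every state}. \tag{5}$$

Next we show that the waits damp oscillations. Attach independent geometric waits $H_t\in\{0,1,\dots\}$ of mean $h(\xi_t)$ to a block. Define its duration and exit state by
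$$B=\sum_{t=0}^M(1+H_t),\qquad Z=\xi_{M+1},$$
where $\xi_{M+1}$ is one further step of $K$. By (5), $\mathbb E_xB\le2T$. For complex functions $f$, let
$$\Gamma_\omega f(x)=\mathbb E_x[e^{i\omega B}f(Z)].$$

**Lemma 3.** If (3) holds and $1/(16T)\le|\omega|\le\pi$, then
$$\|\Gamma_\omega f\|_\infty\le\left(1-10^{-5}(\delta/J)^2\right)\|f\|_\infty .$$

Slower oscillations are ruled out by the agreement of time averages. Together, these facts give a statement about arbitrary Markov chains.

**Lemma 4.** Suppose $K$ satisfies $\max_x\|G_x-q\|_{\rm TV}\le1/4$ for some distribution $q$. Choose $A$ and $h$ as in (3) and (4), and put $R=2\cdot10^5\,T(J/\delta)^2$. For all distributions $\mu,\mu'$, all $t\ge0$ and all $N\ge1$,
$$\|\mu\tilde K^t-\mu'\tilde K^t\|_{\rm TV}\le2Re^{-t/(3R)},\qquad \Big\|\frac1N\sum_{u<N}(\mu-\mu')K^u\Big\|_{\rm TV}\le\frac{16T}{N}.$$

**Lemma 5.** Both $d$ and the output of Algorithm 1 satisfy $\mathrm{Reg}_N\le\epsilon N$ for every $N\ge4T$ and every initial population.

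We can now state the main result.

**Theorem 1.** Suppose the process has diameter at most $D$ and admits a deferral. For $\epsilon\in(0,1)$, Algorithm 1 returns a fixed group-blind model. For every $\tau\in(0,1)$ and all $\mu^+,\mu^-$, this model solves Problem Formulation 1 with
$$t^*=O\!\left(\frac{D\log^3n}{\epsilon^3}\,\log\frac{nD}{\epsilon\tau}\right).$$
Moreover, from round $t^*$ onward the feature distributions of any two groups are within $\tau$ in total variation. The algorithm solves $O(\log n)$ discounted planning problems and makes at most two draws of $A$ in expectation.

*Proof.* The returned model has transition matrix $\tilde K$. Lemmas 1 and 2 give the hypotheses of Lemma 4 and the operation counts. Take $t^*=1+\lceil3R\log(2R/\tau)\rceil$, where $R=O(D\log^3n/\epsilon^3)$. Lemma 4 bounds the distance between feature distributions, and hence $|\Delta_t|$. Since $t^*\ge4T$, Lemma 5 bounds the regret. ∎

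The second inequality of Lemma 4, together with Lemmas 1 and 5, gives the averaged guarantee. It uses only steps 1–3.

**Theorem 2.** Suppose the process has diameter at most $D$. No deferral is required. For $\epsilon,\tau\in(0,1)$, the deterministic group-blind model $d$ satisfies
$$\Big|\frac1N\sum_{t=1}^N\Delta_t\Big|\le\tau,\qquad\mathrm{Reg}_N\le\epsilon N$$
for all $\mu^+,\mu^-$ and all $N\ge1536\,D\log(32n)/(\epsilon\tau)$.

## Lower Bounds

The factor $\epsilon^{-3}$ has two sources. Averaging takes about $D/\epsilon$ rounds. Waits that occupy an $\epsilon$ fraction of this period randomize the timing only after about $\epsilon^{-2}$ periods. One example shows that both factors are necessary.

Let $D$ be divisible by $4$, let $\mathcal X=\mathbb Z/D\mathbb Z$, and put $k=1/(50\epsilon)$. The decisions are $1,-1,\bot$. The *standard* decision is $1$ on $\{0,\dots,D/2-1\}$ and $-1$ elsewhere.

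- The standard decision has loss $0$. It moves $i$ to $i+1$ with probability $1/k$ and otherwise stays.
- The opposite decision has loss $1$ and moves $i$ to $i+1$ surely.
- The deferral $\bot$ has loss $1$.

The diameter is less than $D$. The groups have equal size, with $s^+$ starting at $D/4$ and $s^-$ at $3D/4$.

**Theorem 3.** There is a universal $c>0$ with the following property. Let $\epsilon\le1/320$, and let $D\ge40000$ be divisible by $4$. In this process, consider any fixed model, possibly using $S$, with $\limsup_N\mathrm{Reg}_N/N\le\epsilon$.

(a) $\Delta_t\ge1/2$ for some $t\ge c\min\{D/\epsilon^3,\,D^2/\epsilon\}$.

(b) If all its deferral probabilities are at most $1/2$, then $\Delta_t\ge1/2$ for some $t\ge cD^2/\epsilon$.

(c) $\frac1N\sum_{t\le N}\Delta_t\ge1/2$ for some $N\ge cD/\epsilon$.

For $\tau<1/2$ and $D\ge\epsilon^{-2}$, part (a) matches Theorem 1 up to logarithms. Part (b) shows that deferral probabilities bounded by $1/2$ cannot give a nearly linear horizon. For constant $\tau<1/2$, part (c) matches Theorem 2 up to the factor $\log n$.

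## Conclusions and Future Work

For finite shared dynamics with deferral, long-term fairness, exact short-term fairness and near-optimal utility can be achieved together by one fixed group-blind model. The worst-case horizon is $\tilde\Theta(D/\epsilon^3)$ when $D\ge\epsilon^{-2}$, $\epsilon$ is small and $\tau<1/2$.

The bounds proved here do not match when $D$ is much smaller than $\epsilon^{-2}$, and we do not know whether the factors of $\log n$ are needed. We assume known dynamics and allow the model to be an arbitrary table of probabilities. Parametric model classes, estimated dynamics and transitions that depend on the protected attribute require further work.

## Ethics Statement

The guarantee concerns equality of distributions. It does not ensure that their common limit is good for the people concerned. The algorithm also concentrates deferrals on selected feature values, where a wait can have mean of order $D$ rounds. This burden should be included in the loss and assessed before any deployment.

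## Appendix

### Proof of Lemma 1

Every reference distribution in the algorithm satisfies $q\ge1/(32n)$, so $0\le\mathcal L_q\le3/2$. Let $V_q$ be the optimal value for this cost, and let $\Phi(q)=\min_zV_q(z)$. By (1) and the choice of $T$,
$$V_q(x)\le\Phi(q)+\kappa/32\qquad\text{for all }x. \tag{6}$$

Suppose step 3 replaces $q$ by $q'$ using the state $x$. Pinsker's inequality gives $\mathrm{KL}(G_x\|q)>1/8$. Since $q'\ge\frac{31}{32}G_x$,
$$\sum_zG_x(z)\log\frac{q'(z)}{q(z)}\ge\mathrm{KL}(G_x\|q)-\log\frac{32}{31}>\frac18-\frac1{31}.$$
Evaluating the old model $d$ under the new cost gives
$$\Phi(q')\le V_{q'}(x)\le V_q(x)-\kappa\Big(\frac18-\frac1{31}\Big)\le\Phi(q)-\frac\kappa{17},$$
where the last step uses (6).

Initially $\Phi=v_0+\kappa\log n$, and always $\Phi\ge v_0$. Hence there are at most $17\log n$ updates. At termination the total variation bound holds by the stopping rule, and
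$$G_x\mathcal L_d\le V_q(x)\le v_0+\kappa\log n+\kappa/32\le v_0+\epsilon/2.\qquad∎$$

### Proof of Lemma 2

The remainder of a block after its first visit to $z$ is a fresh block from $z$. Counting visits to $z$ therefore gives
$$\sum_{t\ge0}\gamma^tK^t(x,z)=\Pr_x(z\in\mathcal V)\,r(z). \tag{7}$$
Let $W=\sum_{z\in\mathcal V}r(z)$. Summing (7) over $z$ gives $\mathbb E_xW=T$ for every $x$.

Let $W_z$ be the sum of $r$ over the distinct states visited at or after the first visit to $z$. Ordering states by their first visits shows that $W^2\le2\sum_{z\in\mathcal V}r(z)W_z$. Given $z\in\mathcal V$, the mean of $W_z$ is $T$. Thus $\mathbb E_xW^2\le2T^2$.

Let $A_1$ be one of the $J$ sets. Averaging over both $A_1$ and the block,
$$\Pr(\mathcal V\cap A_1\ne\emptyset)\ge\mathbb E_x\big[1-e^{-W/(2T)}\big]\ge\frac{\mathbb E_xW}{2T}-\frac{\mathbb E_xW^2}{8T^2}\ge\frac14 .$$
As a function of $A_1$, the probability $\Pr_x(\mathcal V\cap A_1\neq\emptyset)$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The first condition in (3) fails for some $x$ with probability at most $n(6/7)^J\le1/4$.

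The sum in the second condition is at most
$$\sum_{j=1}^J\sum_z\mathbf 1\{z\in A_j\}\Pr_x(z\in\mathcal V).$$
Its terms are independent and lie in $[0,1]$, and its mean is $J/2$ by (7). The Chernoff bound shows that it exceeds $J$ for some $x$ with probability at most $ne^{-J/6}\le1/4$. So (3) holds with probability at least $1/2$.

Finally, (7), (4) and (3) give
$$\sum_{t\ge0}\gamma^tK^th(x)=\frac{\delta T}J\sum_{z\in A}\Pr_x(z\in\mathcal V)\le\delta T.\qquad∎$$

### Proof of Lemma 3

Put $b=\delta/J\le1$ and $a=bT$. By complex conjugation we may assume $\omega>0$. Normalize $\|f\|_\infty=1$.

**A renewal identity.** Fix $z\in A$, and abbreviate $r=r(z)$ and $h=h(z)$, so that $rh=a$. The initial wait at $z$ is independent of the rest of the block. Its characteristic function $\phi$ satisfies
$$1/\phi=1+h(1-e^{i\omega}).$$
After this wait, the block returns to $z$ with probability $1-1/r$. Conditional on a return, let $\ell\ge1$ be the time from the end of the wait to the first return. This includes waits at other states. Let $\nu$ be $r-1$ times the conditional law of $\ell$, with $\nu=0$ if $r=1$.

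The expected number of completed returns is $r-1$. Hence $\int\ell\,d\nu$ is the expected total duration of the completed excursions, and
$$\int\ell\,d\nu\le\mathbb E_zB\le2T. \tag{8}$$
Decomposing at the first return, $F=\Gamma_\omega f(z)$ satisfies
$$F=\phi\Big(\frac Fr\int e^{i\omega\ell}\,d\nu+F_0\Big),\qquad|F_0|\le\frac1r,$$
where $F_0$ is the contribution of blocks that do not return. Rearranging gives $(1+\Psi)F=rF_0$, with
$$\Psi=a(1-e^{i\omega})+\int(1-e^{i\omega\ell})\,d\nu .$$
In particular, $\operatorname{Re}\Psi\ge0$ and $|F|\le1/|1+\Psi|$.

**A lower bound on $|1+\Psi|$.** If $\omega\ge\pi/2$, then $\operatorname{Re}\Psi\ge a\ge b$.

Suppose instead that $\omega\le\pi/2$. The function $\sin(\omega\ell)$ can be negative only when $\omega\ell>\pi$. By (8), this set has $\nu$-mass at most $2T\omega/\pi$. Use Cauchy–Schwarz on that set, together with $\sin^2u\le2(1-\cos u)$ and $\sin\omega\ge2\omega/\pi$, to obtain
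$$-\operatorname{Im}\Psi=a\sin\omega+\int\sin(\omega\ell)\,d\nu\ \ge\ \frac{2a\omega}\pi-\sqrt{\frac{4T\omega}{\pi}\operatorname{Re}\Psi}.$$
If the square root is at most $a\omega/\pi$, then $|\operatorname{Im}\Psi|\ge a\omega/\pi\ge b/(16\pi)$. Otherwise $\operatorname{Re}\Psi\ge a^2\omega/(4\pi T)\ge b^2/(64\pi)$.

In every case,
$$|1+\Psi|^2\ge1+2\operatorname{Re}\Psi+(\operatorname{Im}\Psi)^2\ge1+b^2/2600.$$
Since $(1+u)^{-1/2}\le1-u/4$ on $[0,1]$, it follows that $|\Gamma_\omega f(z)|\le1-b^2/10400$ for all $z\in A$.

**Other starting states.** A block from any $x$ meets $A$ with probability at least $1/8$. From its first arrival in $A$, it is a fresh block. Hence
$$|\Gamma_\omega f(x)|\le1-\frac{b^2}{8\cdot10400}\le1-10^{-5}b^2.\qquad∎$$

### Proof of Lemma 4

On complex functions modulo constants, use the norm $\|f\|_\circ=\min_{u\in\mathbb C}\|f-u\|_\infty$. Every transition matrix has operator norm at most $1$ on this space. We first show that
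$$\|f\|_\circ\le R\,\|f-\zeta\tilde Kf\|_\circ\qquad\text{for all }\zeta=e^{i\omega},\ |\omega|\le\pi. \tag{9}$$

Put $g=f-\zeta\tilde Kf$, and let $\tilde X_0,\tilde X_1,\dots$ be the delayed chain. A block is generated by stopping, with probability $1/T$, after each step that uses $K$. Thus $B$ is a stopping time for the filtration that includes these coin flips, and $\tilde X_B=Z$. The process
$$\zeta^tf(\tilde X_t)+\sum_{u<t}\zeta^ug(\tilde X_u)$$
is a martingale with bounded increments. Optional stopping gives
$$\|f-\Gamma_\omega f\|_\infty\le2T\|g\|_\infty. \tag{10}$$

**Zero frequency.** For $\omega=0$, the function $g$ has mean zero under any stationary law of $\tilde K$. Therefore $\|g\|_\infty\le2\|g\|_\circ$. The exit state $Z$ has law $G_xK$, which is within $1/4$ of $qK$ in total variation. Hence $\|\Gamma_0f\|_\circ\le\frac12\|f\|_\circ$. Now (10) yields
$$\|f\|_\circ\le8T\|f-\tilde Kf\|_\circ. \tag{11}$$

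**Low frequencies.** If $|\omega|\le1/(16T)$, then
$$\|f-\tilde Kf\|_\circ\le\|g\|_\circ+\frac{\|f\|_\circ}{16T}.$$
By (11), $\|f\|_\circ\le16T\|g\|_\circ\le R\|g\|_\circ$.

**High frequencies.** If $|\omega|\ge1/(16T)$, adding a constant $u$ to $f$ adds $(1-\zeta)u$ to $g$. Since $\zeta\ne1$, we may arrange that $\|g\|_\infty=\|g\|_\circ$. Lemma 3 and (10) give
$$\|f\|_\circ\le\|f\|_\infty\le2T\cdot10^5(J/\delta)^2\|g\|_\circ=R\|g\|_\circ .$$
This proves (9).

**Decay of powers.** On the quotient space, $I-\zeta\tilde K$ is invertible for $|\zeta|<1$. By (9), it is also invertible for $|\zeta|=1$, with inverse of norm at most $R$. A Neumann series extends this to $1\le|\zeta|\le1+1/(2R)$, with bound $2R$.

The inverse is therefore analytic on this closed disc, and its Taylor series is $\sum_t\zeta^t\tilde K^t$. Cauchy's estimate gives
$$\|\tilde K^tf\|_\circ\le2R\Big(1+\frac1{2R}\Big)^{-t}\|f\|_\circ\le2Re^{-t/(3R)}\|f\|_\circ .$$
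For $0\le f\le1$ we have $\|f\|_\circ\le1/2$ and $|(\mu-\mu')\tilde K^tf|\le2\|\tilde K^tf\|_\circ$. This proves the first inequality.

**Time averages.** The proof of (11) also applies with no waits, so (11) holds for $K$. Apply it to $F=\sum_{u<N}K^uf$, where $0\le f\le1$. Since $F-KF=f-K^Nf$, we get $\|F\|_\circ\le8T$. Hence $|(\mu-\mu')F|\le16T$, which proves the second inequality. ∎

### Proof of Lemma 5

We first bound the loss of an arbitrary strategy from below. Put $u=TV^*$, and write $Pu(x,y)=\sum_zP(z\mid x,y)u(z)$. The Bellman equation and $u\ge Tv_0$ give
$$\mathcal L(x,y)\ge u(x)-\gamma Pu(x,y)\ge u(x)-Pu(x,y)+v_0 .$$
By (1), $\max u-\min u\le D$. Summing along a trajectory shows that every strategy has expected $N$-round loss at least $Nv_0-D$.

For the returned model, define
$$w=\sum_{t\ge0}\gamma^tK^t(\mathcal L_d+h),\qquad \bar v=v_0+3\epsilon/4.$$
Lemma 1, inequality (5) and the definition of $v_0$ give $Tv_0\le w\le T\bar v$. Consequently,
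$$\mathcal L_d+h=w-\gamma Kw\le w-Kw+\bar v .$$
The model's expected one-round loss is at most
$$(1-\alpha)\mathcal L_d+\alpha=(1-\alpha)(\mathcal L_d+h)\le w-\tilde Kw+\bar v,$$
because $(1-\alpha)(w-Kw)=w-\tilde Kw$ pointwise. Summing over rounds bounds its total loss by $N\bar v+3\epsilon T/4$.

Since $D\le\epsilon T/96$,
$$\mathrm{Reg}_N\le\tfrac34\epsilon(N+T)+D\le\epsilon N\qquad\text{for }N\ge4T.$$
The same argument with $h=0$ applies to $d$. ∎

### Proof of Theorem 3

The optimal loss is zero. Group $s^-$ is half of the population, so the rule $p(\cdot\mid\cdot,s^-)$ has long-run average loss at most $2\epsilon$. This rule drives both worlds in Definition 1.

**Time spent at each state.** Under this rule, let $a_i$ be the probability of advancing from $i$. Let $b_i$ be the probability of a nonstandard decision there. Then
$$(1-b_i)/k\le a_i\le1/k+b_i. \tag{12}$$
Every $a_i$ is positive. Otherwise the chain would eventually defer forever and have average loss $1$.

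Sojourn times are independent geometric variables with means $m_i=1/a_i$ and variances at most $m_i^2$. A sojourn at $i$ has expected loss $l_i=b_im_i$. Let $\Lambda=\sum_im_i$ be the mean time for a lap. The renewal-reward theorem gives $\sum_il_i\le2\epsilon\Lambda$.

Multiplying (12) by $m_i$ gives $m_i-k\le l_i$ and $k-m_i\le kl_i$. Since $k\ge1$,
$$\sum_i|m_i-k|\le2k\epsilon\Lambda=\Lambda/25 .$$
Thus $\frac{24}{25}\Lambda\le kD\le\frac{26}{25}\Lambda$. In particular, $\Lambda\ge D/(52\epsilon)$, and each quarter of the cycle has mean crossing time at least $kD/4-\Lambda/25\ge\Lambda/5$.

Also $m_i\le k+l_i$, so
$$\sum_im_i^2\le2k^2D+2\Big(\sum_il_i\Big)^2\le v\Lambda^2,\qquad v=\frac5D+8\epsilon^2 .$$
If all deferral probabilities are at most $1/2$, then $m_i\le2k$, and we may instead take $v=5/D$. In both cases $v\le1/4000$.

**Windows of large disparity.** Let $j\ge0$ be an integer with $(j+1)v\le1/1000$. Let $I_j$ be the set of integer elapsed times in $[j\Lambda,\,j\Lambda+\Lambda/10]$, where elapsed time $u$ means round $u+1$. Since $\Lambda\ge D$, we have $|I_j|\ge\Lambda/20$.

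Lift the chain started at $D/4$ to the integers. Let $U$ be its arrival time at $jD$, with $U=0$ if $j=0$. Let $U'$ be its arrival time at $jD+D/2$. The quarter-cycle bound gives
$$\mathbb EU\le j\Lambda-\Lambda/5\quad(j\ge1),\qquad \mathbb EU'\ge j\Lambda+\Lambda/5.$$
Both variances are at most $(j+1)v\Lambda^2$. By Chebyshev's inequality, $I_j\subseteq[U,U')$ except with probability at most $(25+100)(j+1)v\le1/8$.

During $[U,U')$ the standard decision is $1$, and the expected number of nonstandard decisions is at most $2\epsilon\Lambda$. Averaged over $I_j$, the probability of decision $1$ is therefore at least $7/8-40\epsilon$.

The same argument applies to the chain started at $3D/4$, with standard decision $-1$. Its average probability of decision $1$ is at most $1/8+40\epsilon$. Hence
$$\frac1{|I_j|}\sum_{u\in I_j}\Delta_{u+1}\ge\frac34-80\epsilon\ge\frac12. \tag{13}$$

**Choice of window.** Taking $j=0$ in (13) proves (c). For the other parts, take $j=\lfloor1/(1000v)\rfloor-1\ge1/(2000v)$. By (13), $\Delta_t\ge1/2$ for some
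$$t\ge j\Lambda\ge\frac{D}{104000\,\epsilon v}.$$
In general $1/v\ge\min\{D,\epsilon^{-2}\}/13$, which proves (a). Under the cap on deferral probabilities, $1/v=D/5$, which proves (b). ∎
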